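# TEMPORAL DIFFERENCE LEARNING: WHICH MIXTURES WITH GRADIENT DESCENT ARE SAFE AND WHY THEY ARE SLOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Temporal difference (TD) learning is fast but can diverge, while gradient descent (GD) on the Bellman error is reliable but slow. A recent proposal takes the signs of the GD update and the magnitudes of the TD update, and proves convergence for full batches in two dimensions. We ask which mixtures of the two vectors stay reliable when they are computed from samples. Two dimensions leave room for nonlinear mixtures, and even for a rotation that removes the slowness of a two-state task. From three dimensions on, a sign-symmetric mixture without spurious fixed points must be GD multiplied by a fixed matrix and a scalar. The TD vector may set the length of the step, but not its direction. This holds without regularity assumptions for single samples, and under a mild continuity assumption for every finite batch size. The matrix may have a skew-symmetric part, but from four dimensions on, every always-convergent linear rule has GD's quadratic dependence on the horizon. For polynomial rules with n parameters, this persists with n − 1 auxiliary variables and ends at n.

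## 1 INTRODUCTION

Value estimation offers two classical updates. TD learning (Sutton, 1988) solves a tabular task of horizon h in a number of iterations proportional to h, but it can diverge under function approximation. GD on the Bellman error (Baird, 1995) converges for every choice of linear features and sampling distribution, but may need on the order of h² iterations.

Anonymous (n.d.) propose two principles for obtaining both advantages. An update should form an acute angle with the GD update, to prevent divergence. Its iteration matrix should have a skew-symmetric part, to lift the small eigenvalues. Their rule GDS-TDM follows both principles, and they prove that its full-batch form converges in two dimensions.

GDS-TDM is one of many functions of the two update vectors, and in practice these vectors come from a few transitions at a time. We therefore ask: *which functions of the sampled GD and TD updates work on every task, and how fast can they be?*

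Our contributions are the following:

- We classify these functions. In dimension n ≥ 3, only rescaled, linearly preconditioned GD remains (Theorems 1 and 2). Sampled GDS-TDM has spurious fixed points at every batch size, and with single samples it diverges on a two-step on-policy task.
- We show that the skew-symmetric part permitted by the classification does not improve the worst-case order h² once n ≥ 4 (Theorem 3).
- We find the exact amount of extra memory at which polynomial rules can escape this order (Theorem 4).

## 2 Background

**Tasks** A task is a finite deterministic Markov reward process with linear function approximation. State j has a feature vector $\phi_j\in\mathbb R^n$, a successor $j'$, a discount $\gamma_j\in[0,1)$ and a sampling probability $p_j>0$. We call it terminal if $\gamma_j=0$. The features span $\mathbb R^n$, and the true values equal $\phi_j^T\theta^*$ for some $\theta^*$. The horizon is $h=\max_j 1/(1-\gamma_j)$. On such tasks GD has no double-sampling problem, and $\theta^*$ is a fixed point of both GD and TD.

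Write $q_j=\phi_j-\gamma_j\phi_{j'}$ and $x=\theta-\theta^*$. The $q_j$ span $\mathbb R^n$ because all discounts are below 1. A transition $(\phi,q)$ has the TD error and updates

$$\delta=q^Tx,\qquad u_{GD}=-\delta q,\qquad u_{TD}=-\delta\phi. \tag{1}$$

Every pair $(\phi,q)$ occurs in a task: choose a discount $\gamma>0$ and a terminal successor with feature $(\phi-q)/\gamma$. Hence *every finite distribution of pairs is a limit of tasks*, obtained by giving vanishing probability to these successors and to terminal states with features $e_1,\dots,e_n$.

**Mixing Rules** Draw b transitions independently, and let g and t be the sums of their GD and TD updates. A mixing rule sets $\theta\leftarrow\theta+\eta F(g,t)$ with learning rate $\eta>0$. We require only that reversing all TD errors reverses the update:

$$F(-g,-t)=-F(g,t).$$

Examples are Baird's interpolation between g and t, and GDS-TDM, for which $F(g,t)=\operatorname{sign}(g)\cdot|t|$ componentwise. A rule *stalls* if its expected update vanishes at some $\theta\ne\theta^*$ of some task.

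**Linear Rules** A linear rule updates by $-\eta\,\delta\,z(\phi,q)$, where z is an arbitrary function with values in $\mathbb R^n$. This includes every positively homogeneous mixing rule with b = 1. The expected iterate obeys

$$x\leftarrow(I-\eta H)x,\qquad H=\sum_jp_j\,z(\phi_j,q_j)\,q_j^T. \tag{2}$$

As in Anonymous (n.d.), we measure speed by the asymptotic convergence rate c, which is the spectral radius of $I-\eta H$. A linear rule is *safe* if on every task $c<1$ for some $\eta>0$. Equivalently, the eigenvalues of H always have positive real parts.

Let $|\lambda|_{\min}$ and $|\lambda|_{\max}>0$ be the extreme moduli of these eigenvalues. Since $c<1$ forces $\eta|\lambda|_{\max}<2$, every learning rate satisfies

$$c\ge 1-2|\lambda|_{\min}/|\lambda|_{\max}. \tag{3}$$

## 3 The Updates That Work on Every Task

### 3.1 Two Closed-Form Rules in Two Dimensions

For n = 2, reliable rules can differ substantially from GD.

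**A nonlinear rule.** Let $F(g,t)=(g_1^3,g_2^3)$ and $y=\theta^*-\theta$. Every batch satisfies $\langle y,g\rangle=\sum\delta^2$, which is positive unless g = 0. Two numbers have a positive sum exactly when their cubes do. Thus every nonzero update has a positive inner product with $(y_1^3,y_2^3)$, and the rule never stalls. The linear rule that cubes the components of q is also safe: H has positive trace and, by the Cauchy–Binet formula, positive determinant.

**A fast rule.** Let $z=Kq$ with

$$K=\begin{pmatrix}1-\gamma^2&2\gamma\\-2\gamma&1-\gamma^2\end{pmatrix}.$$

This rule is safe because $K+K^T$ is positive-definite (Theorem 2 ii). Consider two states that lead to each other with discount γ, with uniform sampling and any orthonormal features. Then $\operatorname{tr}H=1-\gamma^4$ and $\det H=(1-\gamma^4)^2/4$, so the eigenvalues coincide. This is the critical rotation of Anonymous (n.d.), and $\eta=2/(1-\gamma^4)$ gives c = 0.

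### 3.2 Rigidity from Three Dimensions On

The first example has no counterpart in higher dimensions. All proofs are in Appendix A.

**Theorem 1:** Let $n\ge3$, and let F be a mixing rule with batch size b. If $b>1$, assume that $g\mapsto F(g,g)$ is continuous and nonzero for $g\neq0$. Then:

i.) If F never stalls, there are an invertible matrix K and a scalar function $a\ge0$ such that

$$F(g,t)=a(g,t)\,Kg\qquad\text{for all } g\ne0\text{ and all }t. \tag{4}$$

ii.) If (4) holds for all g and t with K invertible and $a>0$, then F never stalls.

For b = 1, not even measurability is assumed. The proof works at a single θ, so it also covers rules that depend on θ, with a and K depending on θ as well.

The theorem excludes GDS-TDM and every interpolation with a nonzero TD weight, at every finite batch size. It also excludes rules that use no TD information, such as componentwise clipping of g. Clipping the norm of g is permitted.

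For linear rules, convergence restricts K further.

**Theorem 2:** Let z be a linear rule. Then:

i.) If $n\ge3$ and z is safe, then $z(\phi,q)=a(\phi,q)\,Kq$ for all $q\ne0$, where $a\ge0$, K is invertible, and $K+K^T$ is positive-semidefinite.

ii.) For any n, a rule of this form is safe if $a>0$ and $K+K^T$ is positive-definite.

A safe iteration matrix is therefore $H=KD$, where $D=\sum_jp_ja_jq_jq_j^T$ is the Hessian of a reweighted Bellman error. Safe non-gradient methods exist, but all their asymmetry comes from one matrix that is chosen before the task is seen.

### 3.3 Convergence Rates under the Remaining Rotation

This alone does not imply slowness, since the fast rule of Section 3.1 has the same form. In addition, the weights a may vary arbitrarily between transitions. Two slow directions are enough to defeat both freedoms.

**Theorem 3:** There is an absolute constant C with the following property. Let $n\ge4$, $\gamma\in(0,1)$ and $h=1/(1-\gamma)$. Consider n uniformly sampled states with discount γ, transitions $1\leftrightarrow2$ and $3\leftrightarrow4$, and self-loops elsewhere. For every safe linear rule, there are orthonormal features for which

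$$c\ge1-Cn^2/h^2\qquad\text{for every }\eta>0. \tag{5}$$

On the same task, TD with $\eta=n$ has $c=1-1/h$.

The task is on-policy and its features are perfectly conditioned. The rule may be designed for this process and this γ, and the learning rate may be tuned after the features are known.

### 3.4 Consequences for Unifying GD and TD

1. An acute angle with the full gradient gives descent. An acute angle with every sampled gradient does not, because acute angles are not preserved by averaging.
2. For the averaged update never to vanish, the rule must respect all half-spaces of gradients at once. In the plane this is an ordering condition on directions. From three dimensions on, it forces linearity up to scaling.
3. A skew-symmetric preconditioner survives this restriction, but it leaves the worst-case dependence on the horizon quadratic.

## 4 The Memory Needed to Be Safe and Fast

Momentum and gradient TD methods keep auxiliary variables $w\in\mathbb R^k$. They have the form

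$$(\theta,w)\leftarrow(\theta,w)-\eta\big(\delta\,z(\phi,q)+Y(\phi,q)\,w\big), \tag{6}$$

with $z\in\mathbb R^{n+k}$ and $Y\in\mathbb R^{(n+k)\times k}$. Now $H=\sum_jp_j[\,z_jq_j^T\mid Y_j\,]$ has size $n+k$, and c is the convergence rate of the joint iterate $(x,w)$.

**Theorem 4:** For all n, k and d there is a constant $C=C(n,k,d)$ such that the following holds for every $h\ge2$.

i.) Let $k<n$, and let the entries of z and Y be polynomials of degree at most d in $(\phi,q)$. Suppose one learning rate η gives $c\le1$ on all tasks whose features have norm at most 3. Then, with this η, some tabular on-policy task of horizon at most h has $c\ge1-C/h^2$.

ii.) Let $k<n-6$, and let the entries be polynomials of degree at most d in φ, q and $\|q\|^{-2}$ for $q\ne0$. Suppose H never has an eigenvalue with negative real part. Then some on-policy task of horizon at most h has $c\ge1-C/h^2$ for every $\eta>0$.

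On the tasks in both parts, TD with $\eta=1/2$ has $c\le1-1/(2nh)$, and the GD Hessian has no eigenvalue below $1/(nh^2)$.

The constant does not depend on the coefficients of the rule, so all hyperparameters may be tuned to h. Part ii) gives up six variables to allow normalized updates and a separate learning rate for each task.

The threshold in part i) is exact. Polyak's (1964) heavy ball method,

$$w\leftarrow\beta w+\alpha\delta q,\qquad\theta\leftarrow\theta-w,$$

has the form (6) with k = n and η = 1. An eigenvalue μ of the GD Hessian contributes the roots of $\lambda^2-(1+\beta-\alpha\mu)\lambda+\beta$ to the iteration. Take $\alpha=1/36$ and $\sqrt\beta=1-1/(6\sqrt n\,h)$. Features of norm at most 3 give $0<\alpha\mu\le1$, and hence $c<1$. If also $\mu\ge1/(nh^2)$, both roots have modulus $\sqrt\beta$. So n auxiliary variables give TD's linear dependence on h, while n − 1 leave GD's exponent unchanged.

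## 5 Examples

**Two-Step Chain** State 2 leads to state 1 with discount $\gamma\in(0,1)$, and state 1 is terminal. Each episode visits both once, so uniform sampling is on-policy. Let $\phi_1=(1,1)$ and $\phi_2=(\gamma/2,0)$. Then $q_2=(-\gamma/2,-\gamma)$, and single-sample GDS-TDM has $z_1=\phi_1$ and $z_2=-\phi_2$. Both updates form strictly acute angles with the GD updates. Nevertheless,

$$H=\frac12\begin{pmatrix}1+\gamma^2/4&1+\gamma^2/2\\1&1\end{pmatrix},\qquad\det H=-\frac{\gamma^2}{16}.$$

So H has a negative eigenvalue, and $c>1$ for every learning rate. GD converges here. So does TD, whose matrix has positive trace and determinant $\gamma^2/16$. This does not conflict with Theorem 3 of Anonymous (n.d.), in which signs are taken after averaging.

**Cubes in Three Dimensions** Take three equally likely terminal states whose features are the cyclic shifts of $(1,1,-2^{1/3})$. At $x=(1,1,1)$, all TD errors equal $2-2^{1/3}>0$. The cubed features are the shifts of $(1,1,-2)$, which sum to zero. The nonlinear rule of Section 3.1 therefore stalls with one more parameter.

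## 6 Related Work

Baird (1995) showed that TD can diverge, and introduced residual gradients and their interpolation with TD. Sharifnassab & Sutton (2023) proved lower bounds of order h² on the condition number of the tabular Bellman error. Theorem 3 extends the resulting slowness from GD to all safe linear rules. Ghosh & Bellemare (2020) fix the TD update and ask which features make it stable. We let the features be arbitrary and ask which updates are stable.

Individual nonlinear updates are known to fail under sampling. Sethares et al. (1988) showed that the signed-regressor variant of least mean squares can be exponentially unstable, and Karimireddy et al. (2019) gave counterexamples for stochastic sign descent. Theorems 1 and 2 show that such a failure occurs for every rule in our classes that is not a rescaled linear map. We know of no earlier classification of this kind. Lemma 1, on which it rests, is an order-theoretic relative of the fundamental theorem of projective geometry (Artin, 1957), and we prove the version we need. The stability of KD in Theorem 2 ii) is classical (Ostrowski & Schneider, 1962). The scaling-invariant products used for Theorem 3 are adapted from Bristol's (1966) relative gains.

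The closest result to Theorem 4 is due to Arjevani et al. (2016), from whom we take the idea of bounding stationary methods through their characteristic polynomials. For methods that store p iterates, they obtain a lower bound of order $\kappa^{1/p}$ in the condition number κ. They assume simultaneously triangularizable coefficients and restrict the preconditioner. We make neither assumption, and our rules need not be built from gradients. Inserting $p=1+k/n$ and $\kappa=h^2$ in their formula would suggest that the exponent falls gradually as memory is added. Theorem 4 shows that it stays at 2 until k = n.

## 7 Conclusion

With three or more parameters, a sampled mixture of GD and TD that works on every task takes its direction from GD alone, up to a fixed matrix. With four or more, no safe linear rule improves on GD's worst-case dependence on the horizon. Polynomial rules need a full second parameter vector to do so.

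Our results concern expected updates under independent sampling, and the speed bounds concern time-invariant linear rules. They do not cover step size schedules, nonlinear step lengths, or traces that use the order of transitions. Whether the quadratic lower bound of Theorem 3 has an analogue for n = 3 remains open.

## REFERENCES

Anonymous. Temporal difference learning: Why it can be fast and how it will be faster. Manuscript under double-blind review, n.d.

Y. Arjevani, S. Shalev-Shwartz, and O. Shamir. On lower and upper bounds in smooth and strongly convex optimization. *Journal of Machine Learning Research*, 17, 2016. arXiv:1503.06833.

E. Artin. *Geometric Algebra*. Interscience, 1957.

L. Baird. Residual algorithms: Reinforcement learning with function approximation. In *International Conference on Machine Learning*, 1995.

E. Bristol. On a new measure of interaction for multivariable process control. *IEEE Transactions on Automatic Control*, 11(1):133–134, 1966.

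F. R. Gantmacher. *The Theory of Matrices*, volume 2. Chelsea, 1959.

D. Ghosh and M. G. Bellemare. Representations for stable off-policy reinforcement learning. In *International Conference on Machine Learning*, 2020.

S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. In *International Conference on Machine Learning*, 2019.

A. Ostrowski and H. Schneider. Some theorems on the inertia of general matrices. *Journal of Mathematical Analysis and Applications*, 4:72–84, 1962.

B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4(5):1–17, 1964.

W. A. Sethares, I. M. Y. Mareels, B. D. O. Anderson, C. R. Johnson, and R. R. Bitmead. Excitation conditions for signed regressor least mean squares adaptation. *IEEE Transactions on Circuits and Systems*, 35(6):613–624, 1988.

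A. Sharifnassab and R. S. Sutton. Toward efficient gradient-based value estimation. In *International Conference on Machine Learning*, 2023.

R. S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 3(1):9–44, 1988.

## A MATHEMATICAL PROOFS

### A.1 Maps That Preserve Orientation

**Lemma 1:** Let $n\ge3$ and $f:\mathbb R^n\setminus\{0\}\to\mathbb R^n$. Suppose that

$$\det[q_1,\dots,q_n]\cdot\det[f(q_1),\dots,f(q_n)] \tag{7}$$

is nonzero and has the same sign for all bases. Then $f(q)=a(q)Kq$ with $a>0$ and K invertible.

**Proof:** Multiplying f by an invertible matrix, we may assume $f(e_i)=e_i$. Then (7) is always positive.

**The Positive Orthant** Let q have positive components. Completing it by n − 1 standard basis vectors shows that f(q) has positive components. Write $\xi=\log q$ and $\zeta=\log f(q)$ componentwise. Completing two such vectors by n − 2 standard basis vectors gives, for $i\ne j$,

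$$\xi_i-\xi_j>\tilde\xi_i-\tilde\xi_j\quad\Longrightarrow\quad\zeta_i-\zeta_j>\tilde\zeta_i-\tilde\zeta_j. \tag{8}$$

Define $\psi_{ij}(s)=\inf\{\zeta_i-\zeta_j:\xi_i-\xi_j>s\}$. This function is finite and nondecreasing. By (8), $\zeta_i-\zeta_j\to\psi_{ij}(s)$ whenever $\xi_i-\xi_j$ tends to s strictly from above. For distinct i, j, l, let $\xi_i-\xi_j\downarrow s$ and $\xi_j-\xi_l\downarrow s'$ simultaneously. This gives

$$\psi_{ij}(s)+\psi_{jl}(s')=\psi_{il}(s+s').$$

Setting s = 0 and then s′ = 0 shows that the three functions agree after subtracting their values at 0. The common function is additive and monotone, so it is linear. Varying the triple shows that all $\psi_{ij}$ are affine with one slope α.

If $\xi_i-\xi_j=s$, then $\psi_{ij}(s')\le\zeta_i-\zeta_j\le\psi_{ij}(s)$ for all $s'<s$. Hence $\zeta_i-\zeta_j=\psi_{ij}(s)$, and (8) gives $\alpha>0$. After multiplying f by a positive diagonal matrix, we have $f(q)_i=a(q)\,q_i^\alpha$ on the positive orthant, with $a>0$.

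**The Exponent** Take positive vectors that begin with $(1,1,2)$, $(1,2,3)$ and $(2,1,3+s)$, and complete them by $e_4,\dots,e_n$. Their determinant is s. The determinant of their α-th powers must therefore change sign at s = 0, where it equals

$$(2^\alpha-1)(2\cdot3^\alpha-4^\alpha-2^\alpha).$$

By strict convexity or concavity of the power function, this vanishes only for α = 1.

**The Whole Space** Let $q\ne0$ be arbitrary, and let ν have components of both signs. Then $\nu^\perp$ has a basis of positive vectors. Completing q by this basis gives

$$\langle\nu,q\rangle\langle\nu,f(q)\rangle>0\qquad\text{whenever }\langle\nu,q\rangle\ne0.$$

These ν form an open set. It meets $q^\perp$, since some nonzero vector is orthogonal to both q and $(1,\dots,1)$. For ν in the intersection, apply the inequality to $\nu\pm sq$ and let $s\downarrow0$. This gives $\langle\nu,f(q)\rangle=0$. The intersection spans $q^\perp$, so f(q) is a multiple of q, and the inequality makes the factor positive. ∎

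### A.2 Theorem 1

Write $y=\theta^*-\theta\ne0$. Part ii) follows from

$$\langle y,K^{-1}\,\mathbb E F\rangle=\mathbb E\Big[a\sum\delta^2\Big]>0.$$

For part i), put $f(g)=F(g,g)$, and note that $F(0,0)=0$. Given y, every pair (g, t) with $\langle y,g\rangle>0$ is produced by a single transition. Indeed, with $\sigma=\langle y,g\rangle^{1/2}$, the choice $q=g/\sigma$, $\phi=t/\sigma$ gives $\delta=-\sigma$. If t = g, the state can be taken to be terminal.

**The Updates Lie in a Half-Space** We claim that for every $y\ne0$ there is a unit vector ν(y) with

$$\langle y,g\rangle>0\quad\Longrightarrow\quad\langle\nu(y),F(g,t)\rangle\ge0\quad\text{for all }t. \tag{9}$$

Otherwise, finitely many of these vectors F(g, t) positively span $\mathbb R^n$. Realize them by transitions, and add terminal states to complete a task. Let $F_j$ be the value of F at the update pair of state j. By positive spanning, there are weights $p_j^0>0$ for all states with $\sum_jp_j^0F_j=0$.

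Give state j probability $\epsilon p_j$, and give the remaining probability to a terminal state with feature 0. The expected update divided by bε is a polynomial in (ε, p), and it equals $\sum_jp_jF_j$ at ε = 0. Since the $F_j$ span $\mathbb R^n$, the implicit function theorem gives a zero with small $\epsilon>0$ and p near $p^0$. This is a stall, which proves (9).

Next we establish the following property.

(∗) If $g_1,\dots,g_l$ lie in one open half-space $\{g:\langle y,g\rangle>0\}$, then no positive combination of $f(g_1),\dots,f(g_l)$ vanishes.

**Property (∗) for b = 1** Realize the $g_j$ by terminal states, with probabilities proportional to the coefficients of a vanishing combination. Add terminal states whose features span $y^\perp$. These have δ = 0 and contribute nothing, so the resulting task stalls.

**Property (∗) for b > 1** By the Borsuk–Ulam theorem, there is no continuous odd map $V\setminus\{0\}\to V'\setminus\{0\}$ when $\dim V'<\dim V$. Consequently, if f maps $V\setminus\{0\}$ into a subspace V′ of the same dimension, its image meets every ray of V′. Otherwise we could project along a missed line. In particular, the image of f meets every ray of $\mathbb R^n$.

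By (9), oddness and continuity, $\langle\nu(y),f(g)\rangle$ is either zero or has the sign of $\langle y,g\rangle$, and it is zero for $g\in y^\perp$. This has two consequences:

1. The image of $y^\perp$ meets every ray of $\nu(y)^\perp$. Hence the line through ν(y) is the normal to n − 1 independent images of vectors in $y^\perp$. Projecting these vectors onto nearby hyperplanes shows that the line depends continuously on y.
2. If $y_1,y_2,y_3$ are dependent, so are their normals. For suppose that $\sum_i\alpha_iy_i=0$ nontrivially and that the normals are independent. Choose g with $\operatorname{sign}\langle\nu(y_i),f(g)\rangle=\operatorname{sign}\alpha_i$. Then $\sum_i\alpha_i\langle y_i,g\rangle>0$, which is impossible.

Property (∗) follows once we exclude that $\langle y_0,g_0\rangle>0$ and $f(g_0)\perp\nu(y_0)$. Suppose both hold. By item 1, some nonzero $g_1\in y_0^\perp$ has $f(g_1)$ equal to a negative multiple of $f(g_0)$. The vectors $g_0,g_1$ are independent. By (9), $\nu(y)\perp f(g_0)$ throughout the nonempty open convex set

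$$O=\{y:\langle y,g_0\rangle>0,\ \langle y,g_1\rangle>0\}.$$

The set $O'=\{y\neq0:\nu(y)\not\perp f(g_0)\}$ is open. It is also nonempty: take y orthogonal to n − 1 vectors whose images span $f(g_0)^\perp$.

Let $y'\in O'$, and let y and $y+sy'$ lie in O. The three normals are dependent by item 2, and ν(y′) is not in the span of the other two. So ν(y) and $\nu(y+sy')$ are parallel. Since O′ contains a basis, the line through ν is locally constant on O, and hence constant.

Every g outside the span of $g_0$ and $g_1$ is orthogonal to some $y\in O$. Such g are dense because $n\ge3$. Thus f takes all its values in one hyperplane, a contradiction.

**From (∗) to Orientation** Let $g_1,\dots,g_n$ be a basis. A nontrivial relation $\sum_j\beta_jf(g_j)=0$ would give

$$\sum_{\beta_j\ne0}|\beta_j|\,f(\operatorname{sign}(\beta_j)g_j)=0.$$

This contradicts (∗), since independent vectors lie in an open half-space. So f maps bases to bases.

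Now exchange $g_1$ for $g_0=\sum_j\alpha_jg_j$ with $\alpha_1\ne0$, and write $f(g_0)=\sum_j\beta_jf(g_j)$. The exchange multiplies (7) by $\alpha_1\beta_1\ne0$. Suppose that this factor is negative. Choose y with

$$\langle y,g_1\rangle=-L\operatorname{sign}\beta_1,\qquad\langle y,g_j\rangle=-\operatorname{sign}\beta_j\quad(j\ge2).$$

For large L we have $\langle y,g_0\rangle>0$, and then

$$f(g_0)+\sum_{\beta_j\ne0}|\beta_j|\,f(-\operatorname{sign}(\beta_j)g_j)=0$$

contradicts (∗). Any two bases are connected by exchanges and reorderings, so (7) has constant sign. Lemma 1 gives $f(g)=a(g)Kg$ with $a>0$.

**The TD Vector** Applying (9) with t = g now shows that ν(y) is a positive multiple of $K^{-T}y$. For arbitrary t and $g\ne0$, (9) then says that $\langle y,K^{-1}F(g,t)\rangle\ge0$ whenever $\langle y,g\rangle>0$. Hence $K^{-1}F(g,t)$ is a nonnegative multiple of g. ∎

### A.3 Theorem 2

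**Part i)** Put $f(q)=z(q,q)$. For n equally likely terminal states with independent features, det H equals $n^{-n}$ times (7). Safety makes it positive. Lemma 1 gives $f(q)=a(q)Kq$ with $a>0$, and then $\det K>0$.

The inequalities $\operatorname{tr}H\ge0$ and $\det H\ge0$ persist for limits of tasks. For a single terminal transition, the first gives $q^TKq\ge0$. Apply the second to an arbitrary pair $(\phi,q)$ together with n − 1 terminal transitions whose features span $\nu^\perp$. This yields

$$\langle\nu,K^{-1}z(\phi,q)\rangle\,\langle\nu,q\rangle\ge0\qquad\text{for all }\nu.$$

For $q\ne0$, the vector $K^{-1}z(\phi,q)$ is therefore a nonnegative multiple of q.

**Part ii)** Here $H=KD$ with D symmetric and positive-definite. It is similar to $D^{1/2}KD^{1/2}$, whose symmetric part is positive-definite. ∎

### A.4 Theorem 3

Let P be the transition matrix and $A=I-\gamma P$. Take the rows of $U\in SO(n)$ as features. TD has the matrix $U^TAU/n$, so $\eta=n$ gives $c=\gamma$.

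By Theorem 2, a safe rule has $H=KU^TA^TWAU$ with a nonnegative diagonal matrix W that depends on U. Safety makes W invertible. Thus H is similar to

$$X=W^{1/2}A\,UKU^T\!A^TW^{1/2}.$$

**Norm and Spectral Radius** Write ρ for the spectral radius, and split $X=X_s+X_a$ into its symmetric and skew-symmetric parts. Since $X_s$ is positive-semidefinite, $\|X_s\|_F\le\operatorname{tr}X\le n\rho(X)$. Moreover, $\operatorname{tr}X^2=\|X_s\|_F^2-\|X_a\|_F^2$. Therefore

$$\|X\|_F^2=2\|X_s\|_F^2-\operatorname{tr}X^2\le3n^2\rho(X)^2.$$

The symmetric part of $X^{-1}$ is also positive-semidefinite, so the same bound applies to it. Hence, for every j,

$$\frac{|\lambda|_{\max}}{|\lambda|_{\min}}\ge\frac{|X_{1j}\,(X^{-1})_{1j}|}{3n^2}. \tag{10}$$

**Removing the Weights** Let $r_j$ be the j-th row of A, written as a column, and let $v_j$ be the j-th column of $A^{-1}$. The weights cancel in the product:

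$$X_{1j}(X^{-1})_{1j}=f_j(U)\,\tilde f_j(U),$$

$$f_j(U)=r_1^TUKU^Tr_j,\qquad\tilde f_j(U)=v_1^TUK^{-1}U^Tv_j.$$

For $j\in\{1,3\}$ we have $\|r_j\|\ge1$ and $\|v_j\|\ge1/(1-\gamma^2)\ge h/2$. Also $r_1\perp r_3$ and $v_1\perp v_3$.

Split $K=S+B$ and $K^{-1}=\tilde S+\tilde B$ into symmetric and skew-symmetric parts. The group SO(n) acts transitively on orthonormal pairs. The operator norm of B is attained on such a pair, and $2u^TBv=u^TKv-v^TKu$. Consequently,

$$\max|f_1|\max|\tilde f_1|\ge\tfrac{h^2}4\|S\|\|\tilde S\|,\qquad\max|f_3|\max|\tilde f_3|\ge\tfrac{h^2}4\|B\|\|\tilde B\|.$$

Since $n=\operatorname{tr}(S\tilde S)+\operatorname{tr}(B\tilde B)$, we have $\|S\|\|\tilde S\|+\|B\|\|\tilde B\|\ge1$. So for one $j\in\{1,3\}$, the product of the two maxima is at least $h^2/8$.

**A Common Feature Basis** Let $U_0$ and $U_1$ maximize $|f_j|$ and $|\tilde f_j|$. Write $U_1=U_0e^Z$, where Z is skew-symmetric with spectrum in $i[-\pi,\pi]$. Restrict both functions to the curve $U_0e^{sZ}$ and divide them by their maxima. We obtain trigonometric sums $\varphi,\tilde\varphi$ with frequencies in $[-2\pi,2\pi]$. They are bounded by 1 on $\mathbb R$, and $|\varphi(0)|=|\tilde\varphi(1)|=1$.

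By Bernstein's inequality, their l-th derivatives are bounded by $(2\pi)^l$. All such sums therefore form a normal family of entire functions. It follows that $\max_{[0,1]}|\varphi\tilde\varphi|\ge m$ for an absolute constant $m>0$. Otherwise a limit would give two nonzero entire functions with zero product.

Some U thus has $|f_j\tilde f_j|\ge mh^2/8$. Equations (10) and (3) give (5) with $C=48/m$. ∎

### A.5 Small Eigenvalues of Stable Polynomial Matrices

**Lemma 2:** Let M(s) be a real $N\times N$ matrix whose entries are polynomials of degree at most d. Suppose that for $s\in[-1,1]$ its eigenvalues have nonnegative real parts and moduli at most 1, and that $s^{N+1}$ divides det M(s). Then for every $\epsilon\in(0,1/2]$ there is an $s\in[\epsilon,2\epsilon]$ at which $|\lambda|_{\min}\le C(N,d)\,\epsilon^2$.

**Proof:** We may assume $\det M\not\equiv0$. The symbol ≲ hides constants that depend only on N and d.

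**Log-Concavity** Let $E_i(s)$ be the coefficient of $t^{2N-2i}$ in $\det(tI+M(s))^2$, so that $E_0=1$ and $E_N=(\det M)^2$.

We use the Hermite–Biehler theorem (Gantmacher, 1959, Ch. XV): if a real polynomial has all its zeros in the open left half-plane, then its even part has only negative real zeros as a polynomial in $t^2$. Apply this with $M+\xi I$ in place of M, use Newton's inequalities, and let $\xi\downarrow0$. On $[-1,1]$ we obtain

$$E_i\ge0,\qquad E_iE_{i-2}\le E_{i-1}^2,\qquad E_i\le E_1E_{i-1}\lesssim E_{i-1}. \tag{11}$$

Let $a_{i,l}$ be the coefficient of $s^{2l}$ in $E_i$, and set $\bar E_i(r)=\sum_l|a_{i,l}|r^{2l}$. Using $E_i(s)\le E_i(s)+E_i(-s)$ and the equivalence of norms on polynomials of bounded degree, we get for $0<r\le1$

$$\tfrac12\max_{|s|\le r}E_i(s)\le\bar E_i(r)\lesssim\max_{r/2\le s\le r}E_i(s). \tag{12}$$

For polynomials of bounded degree, the product of the maximum moduli on an interval is at most a constant times the maximum modulus of the product, by compactness. Thus (11) gives

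$$\bar E_i\bar E_{i-2}\lesssim\bar E_{i-1}^2,\qquad\bar E_i\lesssim\bar E_{i-1}\qquad\text{on }(0,1]. \tag{13}$$

All $\bar E_i$ are positive there, since $\bar E_N$ is.

**Terms of High Degree** Split $\bar E_i=L_i+G_i$, where $L_i$ contains the terms with $l\le i$ and $G_i$ those with $l>i$. We claim that

$$G_i(r)\lesssim r^4\bar E_{i-1}(r)\qquad\text{for }1\le i\le N,\ 0<r\le1. \tag{14}$$

For i = 1, we have $G_1(r)\le r^4G_1(1)\lesssim r^4$. Let $i\ge2$, and assume the claim for i − 1. By (13), it holds for i at r = 1. It also holds wherever $G_{i-1}\ge L_{i-1}$. At such points $\bar E_{i-1}\lesssim r^4\bar E_{i-2}$, and so

$$G_i\le\bar E_i\lesssim\bar E_{i-1}^2/\bar E_{i-2}\lesssim r^4\bar E_{i-1}.$$

For any other r, let R be the first point of $[r,1]$ with $G_{i-1}=L_{i-1}$, or R = 1 if there is none. The claim holds at R, and $\bar E_{i-1}(R)\le2L_{i-1}(R)$. Comparing degrees gives

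$$G_i(r)\le\Big(\frac rR\Big)^{2i+2}G_i(R)\lesssim r^4\Big(\frac rR\Big)^{2i-2}L_{i-1}(R)\le r^4L_{i-1}(r).$$

This proves (14).

**Final Estimate** Since $s^{2N+2}$ divides $E_N$, we have $L_N=0$. By (12) and (14) with $r=2\epsilon$, some $s\in[\epsilon,2\epsilon]$ satisfies $E_N(s)\lesssim\epsilon^4E_{N-1}(s)$. If M(s) is singular, we are done. Otherwise, $E_{N-1}/E_N$ is a sum of $\binom{2N}2$ products of two inverse eigenvalues, and is at most $\binom{2N}2|\lambda|_{\min}^{-2}$. Hence $|\lambda|_{\min}^2\lesssim\epsilon^4$. ∎

### A.6 Theorem 4

Put $N=n+k$ and $\epsilon=1/h$. Hidden constants depend only on n, k and d.

**Part i)** For $s\in[-1,1]^n$, give equal probabilities to the pairs $(\phi_j,q_j)=(e_j,s_je_j)$, and call the resulting matrix H(s). This distribution is a limit of tasks with features of norm at most 3, using successors with discount 2/3. Hence the eigenvalues of ηH(s) lie in the disc $|1-\lambda|\le1$. In particular, $\det H\ge0$ on the cube.

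If $s_j=0$, the j-th column of H vanishes. A nonnegative polynomial that vanishes on this hyperplane has zero derivative across it. So $\prod_js_j^2$ divides det H.

On the diagonal $s_1=\dots=s_n=s$, the determinant therefore vanishes to order at least $2n\ge N+1$. Lemma 2, applied to ηH/2, gives an $s\in[\epsilon,2\epsilon]$ with $\eta|\lambda|_{\min}\lesssim\epsilon^2$. Thus $c\ge1-C/h^2$. For this s, the pairs form a lookup table of n self-loops with discount 1 − s. Its TD and GD matrices are $sI/n$ and $s^2I/n$.

**Part ii)** For $s\in[-1,1]^{n-1}$, give equal probabilities to the 2(n − 1) pairs

$$\phi=e_j\pm e_n,\qquad q=s_je_j\pm(2-s_j)e_n,\qquad j<n.$$

When all $s_j\in[\epsilon,1]$, they form an on-policy task of n − 1 two-cycles with discounts $1-s_j$. Its TD matrix is

$$\frac1{n-1}\sum_{j<n}\big(s_je_je_j^T+(2-s_j)e_ne_n^T\big),$$

and its GD Hessian is obtained by squaring the coefficients $s_j$ and $2-s_j$. This proves the statements about TD and GD.

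Let $\ell(s_j)=s_j^2+(2-s_j)^2\in[2,10]$. The matrix of the given rule is $H(s)=\sum_jH_j(s_j)$, where $\ell^dH_j$ is a polynomial matrix of degree at most 3d + 1. Its eigenvalues have nonnegative real parts throughout the cube. After clearing denominators, $\prod_js_j^2$ divides det H as before. Let Λ be the maximum of ρ(H) on the cube. If Λ = 0, then c = 1, so assume Λ > 0.

To use (3), we need a slow task that also has an eigenvalue of order Λ. Set $T=2(\operatorname{tr}H)^2-\operatorname{tr}H^2$. Since $\sum|\lambda|^2=2\sum(\operatorname{Re}\lambda)^2-\operatorname{tr}H^2$ and all real parts are nonnegative,

$$\rho(H)^2\le T\le3N^2\rho(H)^2. \tag{15}$$

The function T lies in a fixed finite-dimensional space of analytic functions, each of which is a sum of terms involving at most two coordinates. Such a sum is determined by its values on the coordinate two-planes. By analyticity, it is determined by its values on the set Ω of points with two coordinates in $[1/2,1]$ and all others zero. So $\max_\Omega|\cdot|$ is a norm on this space, and it is equivalent to the $C^1$ norm on the cube. Some $\omega\in\Omega$ therefore has

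$$T(\omega)\gtrsim\|T\|_{C^1}\ge\Lambda^2.$$

For a scalar s, let ω(s) be ω with its n − 3 zero coordinates replaced by s. There is an $\epsilon_0=\epsilon_0(n,k,d)>0$ such that $T(\omega(s))\ge T(\omega)/2$ for $|s|\le2\epsilon_0$. By (15), $|\lambda|_{\max}\gtrsim\Lambda$ at these points.

Apply Lemma 2 to

$$M(s)=\frac{\ell(s)^d\,H(\omega(s))}{10^d\Lambda}.$$

Its determinant vanishes to order at least $2(n-3)\ge N+1$. We obtain an $s\in[\epsilon,2\epsilon]$ at which H has $|\lambda|_{\min}\lesssim\Lambda\epsilon^2$. If $\epsilon\le\epsilon_0$, equation (3) gives $c\ge1-C/h^2$ for every η. If $\epsilon>\epsilon_0$, the bound holds trivially once $C\ge\epsilon_0^{-2}$. ∎
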